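# The Largest Component of a Sampled k-Tree Cascade: One Limit Law from the Subcritical to the Barely Supercritical Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

When each node of an information cascade is observed independently with probability $p$, the cascade breaks into pieces. Sadikov, Medina, Leskovec and Garcia-Molina modeled the cascade as a $k$-tree of branching factor $b$ and height $h$, and gave bounds on the size $X_{\max}$ of the largest piece.

We determine $X_{\max}$ as $h\to\infty$, for all fixed $b\ge2$ and $k\ge1$. Let $p_c$ be the percolation threshold. For every sequence $p(h)$ with $\liminf p>0$ and $\limsup p\le p_c$, we give one explicit formula for $X_{\max}$ with an error bound. We also prove a Gumbel law, possibly discrete, around an implicitly defined center. The sequence may approach $p_c$ from either side at any speed. The formula yields a correction of order $h^{1/3}$ for fixed $p<p_c$, the exact profile of a critical window of width $1/h$, and the growth rate just above that window. For fixed $p>p_c$ concentration fails, and the rescaled size has a random limit.

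## 1 Introduction

A cascade records how a message or a behavior travels through a social network. An analyst usually sees only some of the participants, and each missing participant can cut the cascade apart. A natural question is how large the largest surviving piece is.

Sadikov et al. [16] introduced the $k$-tree model to study such effects. They computed the expected numbers of nodes, edges, leaves and components of a sample exactly. For the largest component they obtained only bounds:

- For $k=1$, their Theorem 9 and Corollary 2 give $E[X_{\max}]=O((bp)^h+b^{h/2})$.
- For $k>1$, their Theorem 10 gives a lower bound of order $(bp^{1/k})^h$ on the expected size of the root's component.

We replace these bounds by asymptotically exact results.

**How large is the largest component?** Fix $b\ge2$ and $k\ge1$. Let $\lambda=\lambda(p)$ be the positive solution of
$$\sum_{i=1}^k p(1-p)^{i-1}b^i\lambda^{-i}=1,\tag{1}$$
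and define $p_c$ by $\lambda(p_c)=1$. For $p=p(h)$ bounded away from $0$ we prove the following. The constants $\kappa,\beta$ (Section 3) and the function $\Psi$ (Section 5.4) are explicit, and each $o(1)$ tends to zero in $L^1$.

| Regime | $X_{\max}$ |
|---|---|
| $h\log\lambda\to-\infty$, e.g. fixed $p<p_c$ | $\frac{\log b}{\kappa}\Big(h-(3+o(1))\big(\frac{\pi^2h}{4\beta\kappa}\big)^{1/3}\Big)$ |
| $h\log\lambda\to\theta\in\mathbb R$ | $(1+o(1))\,\beta\log b\;\Psi(\theta)\,h^3$ |
| $h\log\lambda\to+\infty$ and $p\to p_c$ | $(1+o(1))\,\beta\log b\;\lambda^h/(e\log^3\lambda)$ |
| fixed $p\in(p_c,1)$ | $(X_\infty+o(1))\lambda^h$, with $X_\infty>0$ random |

The first three rows are cases of a single result (Theorem 1), and a single Gumbel law holds across all three (Theorem 2). For $k=1$ we have $\lambda=bp$, so the term $b^{h/2}$ of [16] can be replaced by $h^3$ when $p\le1/b$. For $k>1$ we have $\lambda>bp^{1/k}$, so the rate in the lower bound of [16] is not the true one.

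**Related work on largest components.** The closest result we know is due to Arias-Castro [2]. For $k=1$ and fixed $p\le p_c$, he finds limit laws for the largest cluster of the *infinite* tree that starts in the first $h$ levels. His subcritical leading term agrees with ours. His clusters are not stopped by the leaves, so his correction is logarithmic and his critical size is of order $b^{2h}$. On the finite tree, Bertoin [4] and Berzunza, Cai and Holmgren [5] treat bond percolation with $1-p$ of order $1/h$. The root's cluster is studied in [10, 14]. Thresholds of related models with long edges appear in [6, 7, 13], and we claim no novelty for $p_c$ itself.

Our exponent $1/3$ comes from the same balance of height against size as in the height-penalized plane trees of Addario-Berry et al. [1]. Several of our tools are classical: tilting a branching process to criticality [11], iterating generating functions near a degenerate fixed point [9], and combining a tilt with a normal approximation [3]. Theorem 3, on fixed $p>p_c$, is a short consequence of the Kesten–Stigum theorem [12]. It shows that Theorems 1 and 2 do not extend to that range.

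**Outline.** Section 2 states the problem, and Section 3 describes components as branching processes. Section 4 estimates the tail of one component. Section 5 proves the theorems.

## 2 Problem Statement

Take the complete $b$-ary tree of height $h$, and draw an edge to each node from each of its $k$ nearest ancestors (from all of them, if it has fewer). Observe each node independently with probability $p$, and put $q=1-p$. Then $X_{\max}$ is the size of the largest weakly connected component induced by the observed nodes. The *height* of a node is its distance to the leaf level.

Except in Section 5.5, we let $h\to\infty$ and assume
$$\liminf p(h)>0,\qquad \limsup p(h)\le p_c.\tag{A}$$
Thus $p$ stays in a compact subinterval of $(0,1)$. Constants $c,C>0$, and those implied by $O$, $\asymp$ and $\gtrsim$, depend only on $b$, $k$, this interval and constants fixed earlier.

**Methodology.** There are $b^{h-j}$ nodes of height $j$. We show that, in the relevant range, the component below such a node exceeds $x$ with probability about $e^{-t_jx}$. Here $t_j$ is determined by the blow-up time of a Riccati equation. Optimizing over $j$ locates $X_{\max}$. A finer comparison of nearby tail probabilities then gives its fluctuations.

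## 3 Cascade Model

**Components.** The *predecessor* of an observed node is its nearest observed ancestor, provided that ancestor is within distance $k$. An observed node with no predecessor is a *source*. Let $C(v)$ consist of $v$ and all nodes reachable from $v$ by directed paths whose other nodes are observed. This set depends only on the nodes strictly below $v$, and it grows with the sample.

If an edge joins two observed nodes, the chain of predecessors from the lower one reaches the upper one. Hence the components are the sets $C(v)$ with $v$ a source, and $X_{\max}$ is the maximum of $|C(v)|$ over observed $v$.

Let $S_j$ be distributed as $|C(v)|$ for $v$ of height $j$, with $S_j=0$ for $j<0$. In the infinite tree, let $N_i$ count the nodes $i$ levels below an observed node $v$ whose predecessor is $v$. Put $N=N_1+\dots+N_k\le b^k$. Then $E[N_i]=pq^{i-1}b^i$. The subtrees of these nodes are disjoint, so for $j\ge0$
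$$S_j\overset d=1+\sum_{i=1}^k\sum_{l=1}^{N_i}S_{j-i}^{(i,l)},\tag{2}$$
with independent copies on the right.

**Lemma 1** *We have $\lambda'(p)>0$, and $p_c$ exists and is unique. The sign of $E[N]-1$ is that of $p-p_c$. If $k\ge2$, then $\lambda>bp^{1/k}$.*

**Proof:** Put $x=\lambda/b$. Since $\sum_{i\le k}pq^{i-1}=1-q^k$, we have $x<1$, and (1) becomes $p\sum_i q^{i-1-k}(x^{-i}-1)=1$. The left side has positive derivative in $p$ and negative derivative in $x$, so $\lambda'>0$. Also $\lambda\to0$ as $p\to0$, and $\lambda\to b$ as $p\to1$. The sign claim follows from (1). Finally, for $k\ge2$ and $x=p^{1/k}$ we have $\sum_i pq^{i-1}x^{-i}>\sum_{i<k}pq^{i-1}+q^{k-1}=1$. ■

**Tilting.** Let $\psi(z)=\log E[e^{zN}]$ and $\kappa=\max_{z\ge0}(z-\psi(z))$, with the maximum attained at $z=\nu$. Let $\hat P$ be the law of $(N_1,\dots,N_k)$ reweighted by $e^{\nu N-\psi(\nu)}$. For $p<p_c$ we have $\kappa>0$ and $\hat E[N]=1$. For $p\ge p_c$ we have $\kappa=\nu=0$, and nothing changes. Table 1 defines the remaining constants.

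| Symbol | Definition |
|---|---|
| $m_i$ | $\hat E[N_i]$ |
| $\mu$ | $\sum_i i\,m_i$ |
| $\beta$ | $\widehat{\mathrm{Var}}(N)/(2\mu^2)$ |
| $\alpha$ | $\max(\log\lambda,0)$ |
| $y_0$ | $-\beta\mu\nu$ |

Table 1: Table of symbols

In all cases $\sum_i m_ie^{-\alpha i}=1$, and at least one of $\alpha,y_0$ is zero. By compactness, $\kappa$ and $\nu$ are bounded, while $\beta$, the $m_i$ and $\hat P(N=n)$ for $n=0,1,2$ are of order $1$. Assumption (A) gives $\alpha\to0$.

Define the measure $\tilde P(S_j=n)=e^{\kappa n-\nu}P(S_j=n)$. For $u\ge0$, put
$$\gamma_j(u)=\log\tilde E[e^{uS_j}],\qquad \Lambda(z_1,\dots,z_k)=\log\hat E\big[e^{\sum_i z_iN_i}\big].$$
Then $\gamma_j$ is nondecreasing in $j$ and $u$, and equals $-\nu$ for $j<0$. By (2),
$$\gamma_j=u+\Lambda(\gamma_{j-1},\dots,\gamma_{j-k})\qquad(j\ge0).\tag{3}$$

**Lemma 2** *For $j\ge1$ we have $-C/j\le\gamma_j(0)\le0$. If $p\le p_c$ and $j$ is large, then $\tilde P(S_j=1)$ and $\tilde P(S_j=2)$ are at least $c$, and*
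$$\tilde P(y/2\le S_j\le y)\ge cy^{-1/2}\quad\text{for all integers }1\le y\le cj^2.$$

**Proof:** Induction in (3) gives $\gamma_j(0)\le0$, with equality if $p\ge p_c$. Let $p\le p_c$, and let $S_\infty$ be the total size of the critical branching process with offspring law $\hat P$.

A predecessor tree with at most $j/k-1$ generations below its root is unaffected by the leaves. It has the same weight under $\tilde P$ and $\hat P$, because $\kappa=\nu-\psi(\nu)$. For $x\in[0,1]$ we have $\hat E[1-(1-x)^N]\le x-x^2\hat P(N\ge2)$. So the process survives $n$ generations with probability at most $C/n$. For every set $A$, therefore,
$$\tilde P(S_j\in A)\ge\hat P(S_\infty\in A)-C/j.$$

By Dwass's identity [8], $n\hat P(S_\infty=n)$ is the probability that $n$ independent copies of $N$ sum to $n-1$. The lattice local limit theorem [15] then gives $\hat P(S_\infty=n)\ge cn^{-3/2}$. This is uniform in $p$, since $N$ is bounded and has masses of order $1$ at $0,1,2$. All claims follow, using $\gamma_j(0)\ge-\nu$ for small $j$. ■

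**The blow-up time.** For $w>0$, the solution of $y'=w+\alpha y+y^2$ started at $y_0$ blows up at time
$$T(w)=\int_{y_0}^\infty\frac{dy}{w+\alpha y+y^2}.$$
The function $T$ is a decreasing bijection of $(0,\infty)$. For real $s>0$, define $\tau_s$, $t_s$ and $L_s$ by
$$T(\beta\tau_s)=s,\qquad t_s=\kappa+\tau_s,\qquad L_s=\frac1{\sqrt{\beta\tau_s}+\alpha}.\tag{4}$$

**Lemma 3** *We have $L_s\asymp\min(s,1/\alpha)$ and $0\le L_s'\le C$. Moreover $-\tau_s'\asymp\tau_s/L_s$ and $\tau_s''\gtrsim\tau_s/L_s^2$.*

**Proof:** Put $w=\beta\tau_s$, $F=w+\alpha y+y^2$ and $I_n=\int_{y_0}^\infty w^{n-1}F^{-n}dy$. Then $I_1=T$, $I_2=-wT'$ and $2I_3=w^2T''$.

On $[0,wL_s]$ we have $F\le3w$, so $I_n\gtrsim L_s$ for $n=1,2,3$. The part of each integral over $[y_0,0]$ is at most the part over $[0,\infty)$. Hence $I_1\le\pi/\sqrt w$ and $I_2\le C\min(w^{-1/2},\alpha^{-1})\le CL_s$.

If $\alpha\le\sqrt w$, this gives $L_s\asymp s$. Otherwise $L_s\asymp1/\alpha$. The other claims follow by differentiating (4). ■

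## 4 The Tail of One Component

In this section $L=L_j$ exceeds a large constant, and $\eta=L^{-1/2}$.

**Lemma 4** *There are constants $K$ and $\delta_0\le1/2$ such that*
$$\gamma_j((1-\delta)\tau_j)\asymp\frac1{\delta L}\qquad\text{for }K\eta\le\delta\le\delta_0.$$

**Proof:** Put $u=(1-\delta)\tau_j$ and $w=\beta u$, so $\alpha\le\eta^2$ and $w\le\eta^4$. For $0\le r<k$ let $c_r=\sum_{i>r}m_ie^{\alpha(r-i)}$. Then $c_0=1$, $c_r\asymp1$ and $\sum_rc_r=\mu+O(\alpha)$.

Set $V_i=\sum_rc_r\gamma_{i-r}$ and $U_i=\beta V_i$. With $c_k=0$ we have $e^\alpha c_r=m_{r+1}+c_{r+1}$, so (3) gives
$$V_i=e^\alpha V_{i-1}+u+R_i,\qquad R_i=\Lambda(\gamma_{i-1},\dots,\gamma_{i-k})-\sum_{r=1}^km_r\gamma_{i-r}.\tag{5}$$

*Starting point.* If $\nu\le\eta$, put $i_0=-1$. Then $U_{i_0}=y_0$.

Otherwise, let $i'$ be the first index with $\gamma_{i'}\ge-\eta$, and put $i_0=i'+k-1$. Lemma 2 gives $i_0=O(1/\eta)$. The increasing map $z\mapsto u+\Lambda(z,\dots,z)$ equals $z+O(\eta^2)$ on $[-\eta,0]$, and its value at $\gamma_{i-1}$ is at least $\gamma_i$. Hence $\gamma_{i_0}\le-\eta/2$, and $y_0\le U_{i_0}\le-c\eta$.

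In both cases $\gamma_{i_0-k+1},\dots,\gamma_{i_0}\in[-\eta,0]$, and
$$i_0=O(\sqrt L),\qquad \int_{y_0}^{U_{i_0}}\frac{dy}{w+y^2}=O(\sqrt L).\tag{6}$$

*One step.* Let $i>i_0$, and suppose $V=V_{i-1}=O(\eta)$. Then $g=\max_{1\le r\le k}|\gamma_{i-r}|$ is $O(\eta)$, and $R_i=O(g^2)$. By monotonicity of $\gamma$ and (5),
$$0\le\gamma_i-\gamma_{i-k}\le C(V_i-V_{i-1})\le C(u+\alpha|V|+g^2).$$
It follows first that $g=O(|V|+u)$, and then that
$$\gamma_{i-r}=V/\mu+O(u+\eta|V|)\qquad(1\le r\le k).\tag{7}$$
Taylor's formula gives $R_i=\frac12\widehat{\mathrm{Var}}\big(\sum_r\gamma_{i-r}N_r\big)+O(g^3)=\beta V^2+O(\eta(u+V^2))$. Therefore
$$U_i=e^\alpha U_{i-1}+(w+U_{i-1}^2)(1+O(\eta)).\tag{8}$$

*Comparison.* For $a_\pm=1\pm C_1\eta$, let $Y_\pm$ solve $Y'=a_\pm^2w+\alpha Y+Y^2$ with $Y_\pm(i_0)=a_\pm U_{i_0}$. These solutions are increasing. While they are $O(\eta)$, variation of constants shows that $z_i=Y_\pm(i)/a_\pm$ satisfies
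$$z_i=e^\alpha z_{i-1}+a_\pm(w+z_{i-1}^2)(1+O(\eta)),$$
with an implied constant independent of $C_1$. The maps $z\mapsto e^\alpha z+(1\pm C\eta)(w+z^2)$ are increasing near $0$. So for $C_1$ large, (8) and induction give
$$Y_-(i)/a_-\le U_i\le Y_+(i)/a_+\quad\text{as long as }Y_\pm(i)\le\eta.$$

*Blow-up.* Both $Y_\pm$ blow up at time $T(w)+O(\sqrt L)$. If $\alpha>0$, the time is $T(a_\pm^2w)-1$, and Lemma 3 applies. If $\alpha=0$, it is $i_0+a_\pm^{-1}\int_{U_{i_0}}^\infty dy/(w+y^2)$, and we use (6) and $T(w)\asymp L$.

By Lemma 3, $T(w)-j\asymp\delta L$. So for $K$ large, the time remaining after $j$ is of order $\delta L$. From a level $y\ge1/L$, the time to blow-up is of order $1/y$. For $\delta_0$ small this forces $Y_\pm(j)\asymp1/(\delta L)$, which is at most $\eta$ for $K$ large. Thus $V_j\asymp1/(\delta L)$, and (7) with $i=j+1$ finishes the proof. ■

We next locate the mass responsible for this blow-up.

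**Lemma 5** *Let $\xi=\tau_jS_j$. There are constants $A,B$ such that, for $K\eta\le\delta\le\delta_0/A$,*
$$\tilde E\big[e^\xi;\ 1/(A\delta)\le\xi\le B/\delta\big]\ge c/(\delta L).\tag{9}$$
*For $0\le u\le\tau_j/4$, the law of $S_j$ reweighted by $e^{(\kappa+u)S_j}$ has variance $\asymp1/(L\tau_j^2)$ and third absolute central moment $O(1/(L\tau_j^3))$.*

**Proof:** By Lemmas 2 and 4, $f(\delta)=\tilde E[e^{(1-\delta)\xi}-1]\asymp1/(\delta L)$. We split $f(2\delta)$ according to the value of $\xi$.

- If $\xi<1/(A\delta)$, then $e^{(1-2\delta)\xi}-1\le2e\,(e^{(1-A\delta)\xi}-1)$. This range contributes at most $2ef(A\delta)$.
- If $\xi>B/\delta$, then $e^{(1-2\delta)\xi}-1\le e^{-B}(e^{(1-\delta)\xi}-1)$. This range contributes at most $e^{-B}f(\delta)$.

For large $A$ and $B$, each contribution is at most $f(2\delta)/4$. This proves (9).

Taking $\delta=\delta_0/A$ in (9) gives $\tilde E[\xi^2]\ge c/L$. For $n=1,2,3$ we have $\tilde E[\xi^ne^{\xi/4}]\le Cf(\delta_0)\le C/L$. The normalizing constant is $1+O(1/L)$, so the moment bounds follow. ■

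**Lemma 6** *(a) For all $x\ge0$,*
$$P(S_j\ge x)\le C\exp(-t_jx+K\eta\tau_jx).$$
*(b) If $x\ge1$ and $\tau_jx=O(L)$, then for some $r=O(\log L)$,*
$$P(S_{j+r}\ge x)\ge\exp(-t_jx-C\sqrt L\log L).$$

**Proof:** Part (a) is Markov's inequality together with Lemma 4.

For (b), we join several pieces. Given $n$ targets $x_1,\dots,x_n$, let $r=\lceil\log_2n\rceil$, and require a binary subtree of depth $r$ below the top node to be observed. This gives
$$P\Big(S_{j+r}\ge\sum_lx_l\Big)\ge p^{4n}\prod_lP(S_j\ge x_l).\tag{10}$$

Take $\delta=K\eta$ in (9), and split the range of $S_j$ into intervals of length $1/t_j$. Since $t_j/\tau_j=O(L^2)$, there are $O(L^2/\delta)$ of them. So some integer $y$ satisfies
$$\tau_jy\asymp\sqrt L,\qquad P(S_j\ge y)\ge cL^{-3}e^{-t_jy}.$$
If $\kappa=0$, apply (10) with $\lceil x/y\rceil=O(\sqrt L)$ targets equal to $y$. Overshooting $x$ costs $t_jy=O(\sqrt L)$ in the exponent.

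If $\kappa>0$, then $j\asymp L$ and $\tau_j\asymp L^{-2}$, and we may take $x$ to be an integer. Use $\lfloor x/y\rfloor$ targets equal to $y$. This leaves a remainder $x'=O(L^{5/2})$. While $x'>0$, apply Lemma 2 at $y'=\min(x',\lfloor cj^2\rfloor)$. It gives an integer $n'\in[y'/2,y']$ with $P(S_j=n')\ge cL^{-3}e^{-\kappa n'}$. Add the target $n'$ and subtract it from $x'$. The remainder vanishes after $O(\sqrt L)$ steps, and (10) applies. ■

## 5 Size of the Largest Component

### 5.1 The Best Starting Height

Define
$$M=\max_{0<s\le h}\frac{(h-s)\log b}{t_s},\qquad D(s)=Mt_s-(h-s)\log b\ge0.\tag{11}$$
By Lemma 3, $D$ is strictly convex, so the maximizer $s_*\in(0,h)$ is unique. Write $t_*,\tau_*,L_*$ for the values at $s_*$, and put $\rho=\sqrt{L_*}\log L_*$.

**Lemma 7** *We have $L_*\to\infty$, $M\tau_*\asymp L_*$, $cL_*\le Mt_*\le CL_*^3$ and $t_h\gtrsim t_*$. For all $s>0$,*
$$D(s)\gtrsim\min\{(s-s_*)^2/L_*,\ |s-s_*|\},\qquad M\tau_s\le C(L_*+D(s)).\tag{12}$$

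**Proof:** The equation $D'(s_*)=0$ and Lemma 3 give $M\tau_*\asymp L_*$. If $L_*$ were bounded along a subsequence, then $\alpha\to0$ would force $\tau_*\gtrsim1$, and $M$ would be bounded. But $M\ge(h-1)\log b/t_1\to\infty$.

The bounds on $Mt_*$ follow from $1\le t_*/\tau_*\le CL_*^2$. If $\kappa\ge\tau_*$, then $t_h\ge t_*/2$. Otherwise $h-s_*=Mt_*/\log b=O(L_*)$, and Lemma 3 gives $\tau_h\gtrsim\tau_*$.

For a small constant $c_1$ and $|s-s_*|\le c_1L_*$, Lemma 3 gives $L_s\asymp L_*$ and $\tau_s=\tau_*e^{O(|s-s_*|/L_*)}$. Hence $D''\gtrsim1/L_*$ there, and convexity gives the first bound in (12). The second follows from the identity $M\tau_s=M\tau_*+D(s)+(s_*-s)\log b$. ■

### 5.2 The Size

Let $J$ be the set of integers $j$ with $|j-s_*|\le L_*^{0.8}$. Uniformly on $J$ we have $t_j\sim t_*$, $\tau_j\sim\tau_*$ and $L_j\sim L_*$.

**Theorem 1** *Fix $b\ge2$ and $k\ge1$. Under (A),*
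$$E|X_{\max}-M|=O\big(\sqrt{L_*}\log L_*/t_*\big)=o(M).$$

**Proof:** Fix a constant $C_0$, and let $x=M+z/t_*$ with $|z|\le C_0\rho$. Heights below a large constant $j_0$ cannot produce $x$ nodes. For $j\ge j_0$, Lemma 6(a) bounds $b^{h-j}P(S_j\ge x)$ by
$$G_j(x)=C\exp\big(-D(j)-zt_j/t_*+KL_j^{-1/2}\tau_jx\big).$$

The last term in the exponent is at most $C\sqrt{L_*}+D(j)/4$. For $j\ge s_*-c_1L_*$, this follows from $L_j\gtrsim L_*$ and (12). For smaller $j$, (12) gives $M\tau_j\le CD(j)$, and it suffices to take $j_0$ large.

Also $t_j/t_*\le C(1+D(j)/L_*)$ by (12). Hence $G_j(x)\le\exp(-D(j)/2+O(\rho))$, and (12) yields
$$\sum_{j\notin J}G_j(x)\le\exp(-cL_*^{0.6}).\tag{13}$$

For $j\in J$ we have $G_j(x)\le\exp(-(1+o(1))z+C\sqrt{L_*})$. So $\sum_jG_j(x_+)\to0$ at $x_+=M+\rho/t_*$. For $y\ge0$, the bound of Lemma 6(a) at $x_++y$ is at most $e^{-t_hy/2}$ times its value at $x_+$. A union bound and $t_h\gtrsim t_*$ give $E(X_{\max}-x_+)^+=o(1/t_*)$.

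For the lower bound, take $j=\lfloor s_*\rfloor$, so that $D(j)=O(1)$, and let $x_-=M-C_0\rho/t_*$. For $C_0$ large, Lemma 6(b) gives $r=O(\log L_*)$ with
$$b^{h-j-r}P(S_{j+r}\ge x_-)\ge e^{\rho}.\tag{14}$$
Here $j+r\le h$, because $h-s_*\gtrsim L_*$. The subtrees of height $j+r$ are independent, so $P(X_{\max}<x_-)\le\exp(-pe^\rho)$. Since $cL_*\le Mt_*\le CL_*^3$, the theorem follows. ■

### 5.3 The Fluctuations

Lemma 6 determines the tail only up to a factor $e^{O(\rho)}$. The next lemma shows that *ratios* of nearby tails are nevertheless asymptotically exact.

**Lemma 8** *Fix $C_0$. Uniformly over $j\in J$ and integers $x\in[M/2,2M]$ and $|z|\le C_0/t_*$,*
$$P(S_j>x+z)=(e^{-t_*z}+o(1))P(S_j>x)+O\big(\exp(-t_jx-L_*^{0.6})\big).$$

**Proof:** Let $\ell$ be the largest integer with $\tau_\ell\ge L_*^{0.04}\tau_*$, and put $H=L_\ell$. By (4) and Lemma 3,
$$\tau_\ell\asymp L_*^{0.04}\tau_*,\qquad cL_*^{0.98}\le H\le L_*,\qquad cH\le\ell<j.$$

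For $v$ of height $j$, call a node of $C(v)$ a *cut node* if its height is at most $\ell$ and its predecessor's height exceeds $\ell$. Let $Z$ be the number of cut nodes. Their heights lie in $(\ell-k,\ell]$, and their subtrees are disjoint.

Let $\mathcal F$ record the cut nodes and the part of $C(v)$ above height $\ell$. Given $\mathcal F$, the variable $S_j$ is a constant plus $Z$ independent variables, each distributed as some $S_i$ with $\ell-k<i\le\ell$.

*Step 1: there are many cut nodes.* Let $\Delta=\lfloor c_2H\rfloor$ with $c_2$ small, and let $u_1=(1-KL_{j-\Delta}^{-1/2})\tau_{j-\Delta}$. By Lemma 3,
$$\tau_j(1+cH/L_*)\le u_1\le2\tau_*.$$
Lemmas 2 and 4 give $|\gamma_i(u_1)|\le C/H$ for $\ell-k-\Delta\le i\le\ell$. So some $\chi=O(1/H)$ satisfies $\gamma_i(u_1)-\chi\le\gamma_{i-\Delta}(u_1)$ for $\ell-k<i\le\ell$.

For $i>\ell$, the quantities $\log E[e^{(\kappa+u_1)S_i-\chi Z}]-\nu$ satisfy the recursion (3). Their starting values are $\gamma_i(u_1)-\chi$ for $\ell-k<i\le\ell$. The recursion is monotone, so
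$$E[e^{(\kappa+u_1)S_j-\chi Z}]\le e^{\nu+\gamma_{j-\Delta}(u_1)}\le C.$$
Since $(u_1-\tau_j)x\gtrsim H$, for a small constant $c_3$ we get
$$P(S_j>x+z,\ Z\le c_3H^2)\le C\exp(-t_jx-cH).$$
This is within the allowed error. From now on we assume $Z>c_3H^2$.

*Step 2: the conditional tilt is close to $t_*$.* Put
$$\Phi(u)=\log E[e^{(\kappa+u)S_j}\mid\mathcal F]-(\kappa+u)x.$$
By Lemma 5, on $[0,2\tau_*]$ we have
$$\Phi''\asymp Z/(H\tau_\ell^2),\qquad\text{so}\qquad\tau_*^2\Phi''\gtrsim L_*^{0.9}.$$

Let $u_0=(1-KL_j^{-1/2})\tau_j$. Lemma 4 gives $E[e^{\Phi(u_0)}]\le\exp(-t_jx+C\sqrt{L_*})$.

Suppose $\Phi'$ has no zero within distance $L_*^{-0.1}u_0$ of $u_0$. Then at one endpoint of that interval, $\Phi\le\Phi(u_0)-cL_*^{0.7}$. Markov's inequality at that endpoint gives
$$P(S_j>x+z\mid\mathcal F)\le C\exp(\Phi(u_0)-cL_*^{0.7}).$$
The expectation of this bound is within the allowed error.

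*Step 3: normal approximation.* On the remaining event, let $u$ be the zero of $\Phi'$. Put $t=\kappa+u\sim t_*$ and $\sigma^2=\Phi''(u)$, so $t\sigma\to\infty$. Let $P_t$ be the conditional law reweighted by $e^{tS_j}$. Under $P_t$, the variable $S_j-x$ is a sum of independent centered terms, with total variance $\sigma^2$. We have
$$P(S_j>x+z\mid\mathcal F)=e^{\Phi(u)-tz}I(z),\qquad I(z)=E_t\big[e^{-t(S_j-x-z)};\,S_j>x+z\big].$$
It suffices to prove that $I(z)\sim I(0)$ uniformly. By Lemma 5, the sum of the third absolute central moments, divided by $\sigma^3$, is $O(1/(\tau_\ell\sigma))=o(1)$.

Suppose $\kappa=0$. By the Berry–Esseen inequality [15], the distribution function of $S_j-x$ differs from the normal one by at most a constant times this ratio. The integrand in $I(z)$ has total variation $2$. Hence
$$I(z)=\frac{1+o(1)}{t\sigma\sqrt{2\pi}}+O\Big(\frac1{\tau_\ell\sigma}\Big).$$
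The last term is negligible because $t/\tau_\ell\to0$.

Suppose $\kappa>0$. Then $\ell\asymp H$ and $\tau_\ell\asymp H^{-2}$. Let $\phi$ be the characteristic function of one summand $S$ under $P_t$. For a small constant $c_4$ and $|\zeta|\le c_4\tau_\ell$, Taylor's formula and Lemma 5 give $|\phi(\zeta)|\le\exp(-c\zeta^2\sigma^2/Z)$.

For $c_4\tau_\ell\le|\zeta|\le\pi$, we claim that
$$1-|\phi(\zeta)|^2\ge P_t(S=1)\,E_t[1-\cos\zeta(S-1)]\ge c/H.$$
The first inequality follows by comparing $S$ with an independent copy. For the second, note that the law of $S$ under $P_t$ dominates $\tilde P/2$. If $|\zeta|>1/4$, use the atom at $2$ from Lemma 2. Otherwise apply that lemma with $y=\min(\lfloor1/|\zeta|\rfloor,\lfloor c\ell^2\rfloor)$. On $y/2\le S\le y$ we then have $|\zeta|(S-1)\in[c,1]$, and this event has probability at least $c/H$.

These high frequencies contribute $O(e^{-cZ/H})$ to the Fourier inversion integral. This is $o(1/\sigma)$, because $\sigma^2\asymp ZH^3$ and $Z>c_3H^2$. On the low frequencies, Lyapunov's central limit theorem and dominated convergence apply. Thus, uniformly over integers $n$,
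$$P_t(S_j-x=n)=\frac{e^{-n^2/(2\sigma^2)}+o(1)}{\sigma\sqrt{2\pi}}.$$
Summing gives $I(z)\sim1/((e^t-1)\sigma\sqrt{2\pi})$, which does not depend on $z$. ■

The expected number of components with more than $x$ nodes is
$$Q(x)=\sum_{j=0}^hb^{h-j}\,pq^{\min(h-j,k)}P(S_j>x).$$
Let $x_h$ be the least integer with $Q(x_h)\le1$, and put $a_h=x_h+t_*^{-1}\log Q(x_h)$.

**Theorem 2** *Fix $b\ge2$ and $k\ge1$. Under (A), $a_h=M+O(\sqrt{L_*}\log L_*/t_*)$ and*
$$\sup_{x\in\mathbb Z}\Big|P(X_{\max}\le x)-\exp\big(-e^{-t_*(x-a_h)}\big)\Big|\to0.$$
*In particular, if $p\to p_c$ at any speed, then $t_*(X_{\max}-a_h)$ converges to the standard Gumbel law.*

**Proof:** The proof of Theorem 1 gives $Q(x_+)\to0$, and (14) gives $Q(x_--1)\to\infty$. Hence $x_h=M+O(\rho/t_*)$.

Sum Lemma 8 over $j\in J$, and use (13) for the other heights. Since $D\ge0$, the additive errors total at most $|J|\exp(O(\rho)-L_*^{0.6})+o(1)=o(1)$. So for integers $z=O(1/t_*)$,
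$$Q(x_h+z)=e^{-t_*z}Q(x_h)+o(1).$$
Since $t_*$ is bounded, we may take $z=-1$, which shows $Q(x_h)\ge c$. This proves the estimate for $a_h$. It also gives $Q(x)=e^{-t_*(x-a_h)}+o(1)$ for integers $x=a_h+O(1/t_*)$.

Fix such an $x$. Let $A_v$ be the event that $v$ is a source and $|C(v)|>x$. By (13), we may ignore nodes whose height is not in $J$. We claim that for $v\ne v'$,
$$P(A_v\cap A_{v'})\le P(|C(v)|>x)\,P(|C(v')|>x)\le CP(A_v)P(A_{v'}).\tag{15}$$
If the two subtrees are disjoint, this follows from independence. Suppose $v'$ lies below $v$. On $A_{v'}$, the set $C(v)$ avoids the subtree of $v'$. It therefore equals the set obtained by declaring that subtree unobserved. The latter set is always contained in $C(v)$, and is independent of $C(v')$. This proves (15).

Now cut the tree at depth $d=\lfloor(h-s_*)/2\rfloor\to\infty$. Every node with height in $J$ has depth at least $d+k$. So the numbers of events $A_v$ occurring in the $b^d$ subtrees are independent copies of one variable $W$, with $b^dE[W]=Q(x)+o(1)$.

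By (15), $E[W(W-1)]\le C(E[W])^2$, so $P(W\ge1)\sim E[W]$. Hence $P(X_{\max}\le x)=e^{-Q(x)}+o(1)$. Monotonicity extends the approximation to all integers $x$. Finally, $p\to p_c$ implies $t_*\to0$, which gives the last claim. ■

### 5.4 The Formula in Each Regime

Let $\omega(\theta)>\min(\theta,0)^2/4$ be the solution of $\int_0^\infty dy/(\omega+\theta y+y^2)=1$. Integration gives $\omega(2)=1$ and
$$\omega(2z\cot z)=\frac{z^2}{\sin^2z}\quad(0<z<\pi),\qquad\omega(2z\coth z)=\frac{z^2}{\sinh^2z}\quad(z>0).$$
Define
$$\Psi(\theta)=\max_{0\le u\le1}\frac{(1-u)u^2}{\omega(\theta u)}.$$

**Corollary 1** *Under (A), the first three rows of the table in Section 1 hold. At $p=p_c$,*
$$M=\frac{16\beta\log b}{27\pi^2}h^3,\qquad t_*=\frac{9\pi^2}{16\beta h^2}.$$

**Proof:** As $p\uparrow p_c$, Taylor expansion gives $\nu\sim(1-E[N])/\mathrm{Var}(N)$ and $\kappa\sim\nu^2\mathrm{Var}(N)/2$. Equation (1) gives $E[N]-1\sim\mu\log\lambda$. Hence $2y_0\sim\log\lambda$ and $\beta\kappa\sim y_0^2$. By compactness, $\kappa\asymp y_0^2\asymp\log^2\lambda$ for all $p<p_c$ in our range.

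*First row.* Here $\kappa h^2\to\infty$ and $\tau_s\asymp s^{-2}$. So (11) gives $M\asymp h/\kappa$, while Lemma 7 gives $M\asymp s_*^3$. Thus $L_*\asymp s_*\asymp(h/\kappa)^{1/3}=o(h)$.

For $s$ of this order, $|y_0|s\to\infty$. Since $T(w)=(\pi/2+\arctan(|y_0|/\sqrt w))/\sqrt w$, we get $\tau_s\sim\pi^2/(\beta s^2)=o(\kappa)$. Therefore
$$\frac{\kappa M}{\log b}=h-(1+o(1))\min_{s>0}\Big(s+\frac{\pi^2h}{\beta\kappa s^2}\Big)=h-(3+o(1))\Big(\frac{\pi^2h}{4\beta\kappa}\Big)^{1/3}.$$
The error in Theorem 1 is $o(L_*/\kappa)$, so it does not affect the correction.

*Second row.* Shifting $y$ by $y_0$ in the definition of $T$ gives $\beta\tau_s+y_0^2=\omega(s(\alpha+2y_0))/s^2$. Here $h(\alpha+2y_0)\to\theta$, and $\beta t_s\sim\beta\tau_s+y_0^2$ uniformly in $s$. So (11) gives $M\sim\beta\log b\,\Psi(\theta)h^3$. At $p_c$ we have exactly $t_s=\pi^2/(4\beta s^2)$ and $s_*=2h/3$.

*Third row.* Here $\kappa=0$ and $h-s_*\asymp L_*\le1/\alpha=o(h)$. Since $\omega(\theta)\sim\theta^2e^{-\theta}$ as $\theta\to\infty$, we have $\beta t_s\sim\alpha^2e^{-\alpha s}$ for $s=h-O(1/\alpha)$. The maximum of $(h-s)e^{\alpha s}$ is $\lambda^h/(e\alpha)$. ■

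For example, when $b=2$, $k=1$ and $p\le1/2$, the constants are $\beta=1/4$ and $\kappa=-\log(4pq)$.

### 5.5 Above the Threshold

**Theorem 3** *Fix $b\ge2$, $k\ge1$ and $p\in(p_c,1)$, and couple all heights $h$ by sampling the infinite tree. Then $X_{\max}/\lambda^h$ converges in $L^1$ to a positive, nonconstant random variable $X_\infty$.*

**Proof:** Give a node type $i\in\{0,\dots,k-1\}$ if its nearest ancestor in $C(v)$, itself included, is at distance $i$. The typed nodes form a multitype branching process with bounded offspring. Its mean matrix has entries $bp$ from $i$ to $0$, and $bq$ from $i$ to $i+1$ for $i<k-1$. This matrix is primitive, and by (1) its Perron root is $\lambda>1$.

The Kesten–Stigum theorem [12] states that for such a process the type counts in generation $j$, divided by $\lambda^j$, converge almost surely to a limit with positive mean. Let $S_j(v)$ count the nodes of $C(v)$ at most $j$ levels below $v$. Summing over generations gives $S_j(v)/\lambda^j\to W_v$ almost surely, with $P(W_v>0)>0$.

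The identity (5) holds here too, with $R_i\le CV_{i-1}^2$ when $V_{i-1}\le1$. Take $u=c\lambda^{-j}$ and $A=2\lambda/(\lambda-1)$. For $c$ small, induction gives, for $i\le j$,
$$V_i\le\lambda^i\Big(Au/2+CA^2u^2\sum_{l\le j}\lambda^l\Big)\le Au\lambda^i.$$
Hence $E[\exp(cS_j/\lambda^j)]\le C$. A union bound over the nodes of depth $d$ gives
$$E\Big[\max_{\mathrm{depth}(v)=d}S_{h-d}(v)/\lambda^h\Big]\le C(d+1)\lambda^{-d}.\tag{16}$$

This bound is summable in $d$, and by Fatou's lemma it also holds for the limits. The maximum over any bounded range of depths converges in $L^1$. Therefore, in $L^1$,
$$X_{\max}/\lambda^h\to X_\infty=\sup_{v\text{ observed}}\lambda^{-\mathrm{depth}(v)}W_v.$$

There are infinitely many disjoint subtrees, so $X_\infty>0$ almost surely. With positive probability the top $d$ levels are unobserved, and on this event (16) makes the conditional mean of $X_\infty$ arbitrarily small as $d$ grows. So $X_\infty$ is not constant. ■

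## 6 Discussion and Conclusion

We studied the largest component of a sampled $k$-tree, with $b$ and $k$ fixed and $h\to\infty$. In summary:

- One variational formula gives its size whenever $\liminf p>0$ and $\limsup p\le p_c$.
- One Gumbel law gives its fluctuations throughout that range.
- Below the critical window, the leaves reduce the size by an explicit term of order $(h/\kappa)^{1/3}/\kappa$. The window itself has width $1/h$ and profile $\Psi$.
- For fixed $p>p_c$, the size has order $\lambda^h$ and does not concentrate.

Some questions remain. The center $a_h$ is defined through the exact expectation $Q$, and our explicit formula approximates it only to within $O(\sqrt{L_*}\log L_*)$ Gumbel units. The results are asymptotic, so they give no numerical guarantee for shallow cascades. We also do not treat growing $k$ or imbalanced trees.
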